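# Tracking the Maximum of a Drifting Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying Gaussian process bandits, where a fraction $\epsilon$ of the variance of the reward function is renewed in every round. The optimal dependence of the regret on $\epsilon$ has been open since the model was introduced. The known lower bound has order $T\epsilon$, while the usual information gain analysis cannot give an upper bound below $T\epsilon^{1/4}$. We show that the optimal Bayesian regret is $\Theta(\sqrt T+T\epsilon^{1/3})$, with no logarithmic factors. This holds on a cube of any dimension, at any fixed positive noise level, for the squared exponential kernel and all Matérn kernels with $\nu>2$. We also determine the dependence on the noise. Without noise, the optimal long-run regret per round is $\epsilon^{2/3}$, up to a logarithmic factor.

## 1 Introduction

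In a Gaussian process (GP) bandit problem [16], we choose a point $x_t$ in each round $t$ and observe a noisy value of an unknown function there. The goal is to collect nearly as much reward as if we knew the maximizer. Often the function changes while we learn it. Suppose, for example, that we are tuning a chemical reactor. The best temperature and pressure move as the feedstock changes, so we must keep experimenting for as long as the reactor runs. Each experiment wastes some output, and we would like to know how much waste is unavoidable.

Bogunovic, Scarlett and Cevher [4] introduced the standard model for this question. The reward function is a GP sample in every round, and it drifts as an autoregressive process with rate $\epsilon$. They proved that the regret per round is at least of order $\epsilon$. For the squared exponential kernel they achieved $\epsilon^{1/6}$, up to logarithms, and they left the correct exponent open.

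The difficulty is that the value of the function near its maximum is much easier to learn than its slope, and it is the slope that tells us where to move. Probing at distance $h$ from the maximizer costs about $h^2$ per round. With noise level $\sigma$, $n$ probes measure the slope to within $\sigma/(h\sqrt n)$, and meanwhile the slope drifts by $\sqrt{n\epsilon}$. An error $u$ in the slope costs about $u^2$. Balancing these terms suggests a regret of $(\sigma^2\epsilon)^{1/3}$ per round. This calculation ignores flat peaks, maxima on the boundary, jumps between distant peaks and the information in distant observations.

In this work, we prove that this rate is nevertheless correct, unless $\sigma^2$ is about $\epsilon$ or smaller. In that case the drift takes over the role of the noise. Section 2 reviews earlier results, and Sections 3 and 4 define the model and the regret. Section 5 gives the algorithm and its regret bound. Section 6 gives the lower bound, and Section 7 combines the two. The main proofs are in the supplementary material.

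## 2 Related Work

For the model studied here, [4] proves a lower bound of $\Omega(T\epsilon)$. Its upper bound is $\tilde O(\sqrt T+T\epsilon^{1/6})$ for the squared exponential kernel, where $\tilde O$ hides logarithms. For Matérn kernels with $\nu>2$, its exponents are worse and deteriorate with the dimension. The closest recent work is by Mandl and Kekkonen [11], who sharpen the drift exponent for GP-UCB through a better bound on the time-varying information gain $\tilde\gamma_T$. However, $\tilde\gamma_T=\Omega(T\sqrt\epsilon)$ at any fixed noise level (Appendix D). A regret bound of order $\sqrt{T\tilde\gamma_T}$ therefore cannot improve on $T\epsilon^{1/4}$. We obtain $T\epsilon^{1/3}$ and raise the lower bound to match.

In the frequentist version of the problem, the functions have bounded RKHS norm and total variation $V$. For the squared exponential kernel the optimal regret is then about $V^{1/3}T^{2/3}$ [9]. Our model has $V$ of order $T\sqrt\epsilon$, for which this expression is again $T\epsilon^{1/6}$.

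When $\epsilon=0$, Scarlett [13] proves a Bayesian lower bound of $\Omega(\sqrt T)$ and an upper bound of $O(\sqrt{T\log T})$ in one dimension. Iwazaki [8] proves high-probability bounds of $\tilde O(\sqrt T)$ for GP-UCB with squared exponential and sufficiently smooth Matérn kernels. Our results give $\Theta(\sqrt T)$ in expectation in every dimension.

Several of our tools have precedents.

- Elimination on refined grids is standard [5, 6], and confidence widths that tighten near the final accuracy appear in [1].
- Slivkins and Upfal [15] revisit a drifting arm after a time proportional to its squared gap. We do the same on coarse grids.
- The expected number of near-optimal points of a Brownian path is bounded in [7]. Our count combines a random linear perturbation, as in isolation arguments [2], with Minty's change of variables [12].
- The lower bound uses the fact that information about a slope must be paid for in regret, as in [10, 13, 14].

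## 3 Problem Definition

Let $D=[0,1]^d$, and let $g,g_1,g_2,\dots$ be independent centered GPs on $D$ with kernel $k$. For a drift rate $\epsilon\in[0,1]$, put $\rho=\sqrt{1-\epsilon}$ and
$$f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1}.$$
Each $f_t$ has the law of $g$. In round $t$, the algorithm chooses $x_t\in D$ using its past observations and possibly its own randomness. It then observes $y_t=f_t(x_t)+z_t$, where the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables. We take $\sigma\in[0,1]$, since larger noise reduces to this case by rescaling the kernel. Throughout,
$$s^2=\sigma^2+\epsilon .$$

For $f\in C^2(D)$, let $\|f\|$ be the largest of $\sup|f|$, $\sup|\nabla f|$ and $\sup\|\nabla^2f\|_{\rm op}$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$.

**Assumption.** We have $k(x,x)\le1$, the paths of $g$ lie in $C^2(D)$ almost surely, and $\mathcal H$ is dense in $C^2(D)$.

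**Proposition 1.** *The assumption holds for every stationary kernel with variance at most one, a spectral density and $C^2$ sample paths. This includes the squared exponential kernel and the Matérn kernels with $\nu>2$, at any lengthscale.*

We write $c$ and $C$ for positive constants that depend only on $d$ and $k$ and may change from line to line.

## 4 Defining the Regret

Let $x_t^*$ be a measurably chosen maximizer of $f_t$. The *gap* of $x$ in round $t$ is $\Delta_t(x)=f_t(x_t^*)-f_t(x)$.

**Cumulative Regret.** The Bayesian regret of an algorithm is
$$R_T=\sum_{t=1}^T\mathbb E[\Delta_t(x_t)],$$
where the expectation covers the functions, the noise and the algorithm. Let $R_T^*$ be its infimum over all algorithms, which may know $k,\sigma,\epsilon$ and $T$.

**Steady-State Regret.** The long-run cost of the drift is $r_\infty=\limsup_{T\to\infty}R_T^*/T$.

Put $M=\mathbb E[\max_Dg]$, which is positive under our assumption. The following elementary bounds include the $\Omega(T\epsilon)$ bound of [4].

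**Proposition 2.** *For every algorithm, $\mathbb E[\Delta_1(x_1)]=M$, and $\epsilon M/2\le\mathbb E[\Delta_t(x_t)]\le2\mathbb E\|g\|$ for all $t$.*

Indeed, $x_t$ is independent of $g_t$. Hence $\mathbb Ef_1(x_1)=0$, and $\mathbb Ef_t(x_t)=\rho\,\mathbb Ef_{t-1}(x_t)\le\rho M$ for $t\ge2$. This argument would apply even if the algorithm were told $f_{t-1}$, so it does not capture the cost of learning.

## 5 Nested Elimination for Drifting Functions

Our algorithm, Nested Refresh Elimination (NRE), keeps a set of plausible points on each of several grids. It rebuilds each set once enough time has passed for that set to become stale.

**Grids.** Let $h_j=2^{-j}$ and $G_j=D\cap h_j\mathbb Z^d$. Let $V_j(x)\subseteq G_j$ be the set of points obtained by rounding each coordinate of $x$ up or down to a multiple of $h_j$. A coordinate that is already a multiple is left unchanged. Level $j$ holds a set $A_j\subseteq G_j$, which defines the region
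$$D_j=\{x\in D: V_j(x)\subseteq A_j\},\qquad D_{-1}=D .$$
A cell, or a face of a cell, is thus refined only when all its corners are plausible. This rule handles maxima on the boundary, where the gradient need not vanish.

**Parameters.** Set
$$r=\min\big\{1,\ \max\{1/T,\ s/\sqrt T,\ (s^2\epsilon)^{1/3}\}\big\}.$$
Let $J$ be the largest integer with $h_J^2\ge r$, and write $h=h_J$. For $0\le j\le J$, put
$$\lambda_j=J-j+1,\qquad \theta_j=\lambda_jh_j^2,\qquad m_j=1+\lfloor s^2/h_j^4\rfloor .$$
Let $n_j$ be the largest power of two that is at most
$$\max\Big\{1,\ \frac{\max\{h_j^4,h^2\}}{400\,\epsilon}\Big\},$$
with $n_j=\infty$ if $\epsilon=0$. Split the rounds into consecutive *level-$j$ epochs* of length $n_j$, cutting the last one at $T$. For $j\ge1$, each level-$j$ epoch lies inside one level-$(j-1)$ epoch, called its *parent*.

> **Algorithm 1: NRE**
>
> In each round $t$:
>
> 1. For every level $j$ that starts a new epoch at $t$, discard $A_j$ and any unfinished test of that level.
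> 2. If $A_0,\dots,A_J$ are all available, play a point of $A_J$. Otherwise, take the smallest $j$ for which $A_j$ is missing and make the next play of its test.
>
> *Test of level $j$.* Let $S=G_j\cap D_{j-1}$ and fix a point $b\in S$. For each $x\in S$, repeat $m_j$ times: play $b$, then play $x$. Let $\hat\mu(x)$ be the average, over these pairs, of the second observation minus the first. Set
> $$A_j=\{x\in S:\hat\mu(x)\ge\max_S\hat\mu-\theta_j\}.$$

The set $S$ is never empty, since it equals $G_0$ or contains $A_{j-1}$.

The analysis rests on two properties of GPs. The first is that few grid points are nearly optimal. The bound holds in expectation, so it already accounts for flat peaks and near ties.

**Lemma 3.** *For all $j\ge0$ and $\delta>0$,*
$$\mathbb E\,\big|\{x\in G_j:g(x)\ge\max_Dg-\delta\}\big|\le C\,(1+\sqrt\delta/h_j)^d .$$

The second concerns the drift. Over $n$ rounds, the function moves by about $\sqrt{n\epsilon}$. If we allow a small relative error in the gaps, the remaining error has mean only $O(n\epsilon)$. Fix $\eta=1/200$. For an interval $I$ of rounds starting at $t_0$, define
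$$\Gamma_I=\max_{t\in I,\,x\in D}\big(|\Delta_t(x)-\Delta_{t_0}(x)|-\eta\,\Delta_{t_0}(x)\big)\ \ge0 .$$

**Lemma 4.** *If $|I|=n$ and $n\epsilon\le1/400$, then $\mathbb E[\Gamma_I]\le Cn\epsilon$. Moreover, $\mathbb P(\Gamma_I>u\sqrt{n\epsilon})\le Ce^{-cu^2}$ for all $u\ge0$.*

These lemmas lead to the following regret bound.

**Theorem 5.** *Let $\ell=\log(e+\min\{T,1/\epsilon\})$. For all $T\ge1$ and $\sigma,\epsilon\in[0,1]$, NRE satisfies*
$$R_T\le C\Big(\sigma\sqrt T+T(\sigma^2\epsilon)^{1/3}+(1+T\epsilon^{2/3})\,\ell^{\,1+d/2}\Big).$$

## 6 Lower Bound

When the function has a single curved peak in the interior, an algorithm with small regret must play points that are close together. It must also play points where the slope is small. The next lemma shows that these requirements conflict.

**Lemma 6.** *Suppose $s>0$. Let $I$ be an interval of $n$ rounds starting at $t_0$, with $n\epsilon\le1/400$. Put $B=1$ if $t_0=1$. If $t_0>1$, assume $\epsilon>0$ and put $B=1/(n\epsilon)$. Fix $\tau\in I$ with $\tau-t_0+1\ge n/2$, and let*
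$$Q=\sum_{t=t_0}^\tau|x_t-x_\tau|^2 .$$
*For any algorithm, on an extension of the probability space, there is a $\sigma$-field $\mathcal G$ such that $x_1,\dots,x_\tau$ are $\mathcal G$-measurable and, given $\mathcal G$, the slope $\partial_1f_\tau(x_\tau)$ is Gaussian with variance at least*
$$\frac{c}{B+Q/s^2}.$$

The lemma involves $s^2=\sigma^2+\epsilon$ because two points cannot be compared in the same round. Between the two observations, the height of the function moves by about $\sqrt\epsilon$.

**Theorem 7.** *For all $T\ge1$ and $\sigma,\epsilon\in[0,1]$,*
$$R_T^*\ge c\Big(\sigma\sqrt T+T(\sigma^2\epsilon)^{1/3}+1+T\epsilon^{2/3}\Big).$$

## 7 The Optimal Regret

### 7.1 Fixed Noise

We have $\ell^{1+d/2}\le C\sqrt T$ and $\epsilon^{2/3}\ell^{1+d/2}\le C\epsilon^{1/3}$. Theorems 5 and 7 therefore match at any fixed positive noise level.

**Corollary 8.** *Fix $\sigma>0$. Uniformly over $T\ge1$ and $\epsilon\in[0,1]$,*
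$$R_T^*=\Theta\big(\sqrt T+T\epsilon^{1/3}\big),$$
*with constants depending only on $d$, $k$ and $\sigma$.*

The exponents depend on neither the dimension nor the kernel. The drift starts to affect the order of the regret when $T$ is about $\epsilon^{-2/3}$.

### 7.2 Small Noise

Dividing both bounds by $T$ and letting $T\to\infty$ gives the dependence on the noise.

**Corollary 9.** *For $\sigma\in[0,1]$ and $\epsilon\in(0,1]$,*
$$c\big((\sigma^2\epsilon)^{1/3}+\epsilon^{2/3}\big)\le r_\infty\le C\big((\sigma^2\epsilon)^{1/3}+\epsilon^{2/3}\log^{1+d/2}(e+1/\epsilon)\big).$$

These bounds agree up to constants when $\sigma^2\ge\epsilon\log^{3+3d/2}(e+1/\epsilon)$. For smaller noise a logarithmic gap remains, but the exponent is determined. In particular, the earlier lower bound of order $\epsilon$ is not attainable even with exact observations.

### 7.3 Practical Considerations

NRE uses $T$, $\sigma$ and $\epsilon$. It does not need the kernel and computes no posterior. We have not optimized its numerical constants, and the constants in our upper bound grow at least exponentially with $d$.

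## 8 Conclusion

We showed that tracking the maximum of a smooth drifting Gaussian process on a cube has optimal regret $\Theta(\sqrt T+T\epsilon^{1/3})$. The drift exponent becomes $2/3$ when observations are exact. Remaining questions include the logarithmic factor at very small noise, adaptation to an unknown drift rate, general convex domains, and kernels whose paths are not twice differentiable.

---

# Supplementary Material

## A Preliminaries

We use two standard facts about a centered Gaussian measure on a separable Banach space [3]. Its norm has sub-Gaussian tails (Fernique's theorem), and its support is the closure of its RKHS. Thus $\mathbb P(\|g\|>u)\le Ce^{-cu^2}$, and $g$ lies in any given nonempty open subset of $C^2(D)$ with positive probability.

*Proof of Proposition 1.* Let $\hat k$ be the spectral density. It has a finite second moment because the paths are differentiable. The space $\mathcal H$ contains the restriction of $k(\cdot,y)$ to $D$ for every $y\in\mathbb R^d$.

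Suppose a continuous linear functional $\Lambda$ on $C^2(D)$ vanishes on these functions. The function $\hat\Lambda(\omega)=\Lambda(e^{i\langle\omega,\cdot\rangle})$ is real analytic and is $O(1+|\omega|^2)$. For every $y$,
$$\int\hat\Lambda(\omega)\,\hat k(\omega)\,e^{-i\langle\omega,y\rangle}\,d\omega=0 .$$
Hence $\hat\Lambda\hat k=0$ almost everywhere. So $\hat\Lambda$ vanishes on a set of positive measure, and therefore everywhere. Differentiating at $0$ shows that $\Lambda$ vanishes on polynomials, which are dense in $C^2(D)$. The Hahn–Banach theorem gives the claim. $\square$

**Lemma 10.** *Let $\psi_1,\dots,\psi_m\in\mathcal H$ be nonzero. There is $a>0$ such that, on an extension of the probability space, $g=g'+a\sum_i\zeta_i\psi_i$, where $\zeta$ is a standard Gaussian vector independent of $g'$.*

*Proof.* Take $a^{-2}=\sum_i\|\psi_i\|_{\mathcal H}^2$. By the reproducing property and Cauchy–Schwarz, each kernel $\|\psi_i\|_{\mathcal H}^2k-\psi_i\otimes\psi_i$ is positive semi-definite. Hence so is $k-a^2\sum_i\psi_i\otimes\psi_i$. There is therefore a standard Gaussian vector $\zeta$, jointly Gaussian with $g$, with $\operatorname{cov}(\zeta_i,g(x))=a\psi_i(x)$. The process $g'=g-a\sum_i\zeta_i\psi_i$ is uncorrelated with $\zeta$, and so independent of it. $\square$

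Let $I$ be an interval of $n$ rounds starting at $t_0$, with $n\epsilon\le1/400$. For $0\le i<n$,
$$f_{t_0+i}=\rho^i(f_{t_0}+W_i),\qquad W_i=\sqrt\epsilon\sum_{l=1}^i\rho^{-l}g_{t_0+l}.\tag{1}$$
The $W_i$ are independent of $f_{t_0}$, and $1-\rho^i\le n\epsilon$. Also, $W_{n-1}$ has the law of $\varsigma g$, where $\varsigma^2=\rho^{-2(n-1)}-1\le2n\epsilon$. The first part of the next lemma is Lévy's maximal inequality.

**Lemma 11.** *For every continuous convex $\Psi:C^2(D)\to\mathbb R$ and every $u$,*
$$\mathbb P\big(\max_{i<n}\Psi(W_i)>u\big)\le2\,\mathbb P\big(\Psi(W_{n-1})>u\big).$$
*Consequently, for $u\ge0$,*
$$\mathbb P\big(\max_{t\in I}\|f_t\|>u\big)\le Ce^{-cu^2},\qquad \mathbb E\big[\max_{t\in I}\|f_t-f_{t_0}\|\big]\le C\sqrt{n\epsilon}.$$

*Proof.* Condition on the path up to the first $i$ with $\Psi(W_i)>u$, and let $W'=W_{n-1}-W_i$. By convexity, at least one of $\Psi(W_i\pm W')$ exceeds $u$. Since $W'$ is symmetric, $\Psi(W_{n-1})>u$ has conditional probability at least $1/2$. For the consequences, take $\Psi=\|\cdot\|$ and use (1) and Fernique's theorem. $\square$

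### A.1 Proof of Lemma 3

By density, choose $\Phi=(\psi_1,\dots,\psi_d)$ with $\psi_i\in\mathcal H$ whose Jacobian is within $1/2$ of the identity in operator norm on $D$. Then $|\Phi(x)-\Phi(x')|\ge|x-x'|/2$. By Lemma 10, $g=g'+\langle p,\Phi\rangle$, where $p\sim\mathcal N(0,a^2I)$ is independent of $g'$. Let $\pi$ be the density of $p$.

Fix $g'$. Call a pair $(x,p)$ *good* if $x$ maximizes $g'+\langle p,\Phi\rangle$ over $D$ to within $\delta$. If $(x,p)$ and $(x',p')$ are both good, then comparing $x$ with $x'$ under each function and adding gives
$$\langle p-p',\Phi(x)-\Phi(x')\rangle\ge-2\delta .$$
If also $p+\Phi(x)=p'+\Phi(x')$, this becomes $|\Phi(x)-\Phi(x')|^2\le2\delta$, so $|x-x'|\le\sqrt{8\delta}$.

Thus, for each $u\in\mathbb R^d$, at most $(1+\sqrt{8\delta}/h_j)^d$ points $x\in G_j$ make $(x,u-\Phi(x))$ good. Substituting $p=u-\Phi(x)$ separately for each $x$, the expected count given $g'$ is
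$$\int\sum_{x\in G_j}\mathbb 1\{(x,u-\Phi(x))\text{ good}\}\,\pi(u-\Phi(x))\,du\le\Big(1+\frac{\sqrt{8\delta}}{h_j}\Big)^d\int\sup_{x\in D}\pi(u-\Phi(x))\,du .$$
The last integral is a finite constant because $\Phi$ is bounded. $\square$

### A.2 Proof of Lemma 4

Write $f=f_{t_0}$, $\Delta=\Delta_{t_0}$ and $x^\circ=x^*_{t_0}$. Given $f$, the functional
$$\Psi(W)=\max_{x\in D}\Big(|W(x)-W(x^\circ)|-\frac\eta2\Delta(x)\Big)$$
is continuous, convex and nonnegative. Let $\Psi_*=\max_{i<n}\Psi(W_i)$. Since $1-\rho^i\le\eta/2$, equation (1) gives
$$|f_t(x^\circ)-f_t(x)-\Delta(x)|\le\eta\Delta(x)+\Psi_*\qquad(t\in I,\ x\in D).$$
In particular, $0\le f_t(x_t^*)-f_t(x^\circ)\le\Psi_*$. Adding these two bounds shows that $\Gamma_I\le2\Psi_*$.

The tail bound now follows from Lemma 11, applied given $f$, and from $\Psi(W)\le2\|W\|$.

For the mean, let $F_\pm=f\pm(2/\eta)W_{n-1}$. Then
$$\Psi(W_{n-1})=\frac\eta2\max_\pm\Big(\max_DF_\pm-F_\pm(x^\circ)\Big)\le\frac\eta2\sum_\pm\Big(\max_DF_\pm-F_\pm(x^\circ)\Big).$$
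Each $F_\pm$ has the law of $\sqrt{1+4\varsigma^2/\eta^2}\,g$. Also $\mathbb EF_\pm(x^\circ)=M$, since $W_{n-1}$ is centered and independent of $x^\circ$. Therefore
$$\mathbb E\,\Psi(W_{n-1})\le\eta M\big(\sqrt{1+4\varsigma^2/\eta^2}-1\big)\le2M\varsigma^2/\eta .$$
Integrating Lemma 11 gives $\mathbb E\Gamma_I\le4\,\mathbb E\Psi(W_{n-1})\le Cn\epsilon$. $\square$

## B Theoretical Results for NRE

If $\epsilon>400^{-3}$, Theorem 5 follows from Proposition 2, so assume $\epsilon\le400^{-3}$. We have $r\le h^2<4r$ and $h^2\ge\max\{1/T,\epsilon^{2/3}\}$. Hence $J+1\le C\ell$ and $h^2\ge400\epsilon$. For every level-$j$ epoch $I$,
$$|I|\epsilon\le\frac{\max\{h_j^4,h^2\}}{400}\le\frac1{400},\qquad\frac1{n_j}\le\frac{800\,\epsilon}{\max\{h_j^4,h^2\}}.\tag{2}$$
We also use $\theta_{j-1}\le8\theta_j$.

### B.1 The Grids

**Lemma 12.**

1. *If $x\in D_{j-1}$, then $V_j(x)\subseteq G_j\cap D_{j-1}$. Also, $D_j\subseteq D_{j-1}$.*
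2. *If $x^*$ maximizes $f\in C^2(D)$, then $f(v)\ge f(x^*)-d\|f\|h_j^2$ for all $v\in V_j(x^*)$.*
3. *For every $f\in C^2(D)$ and $x\in D$, $f(x)\ge\min_{v\in V_j(x)}f(v)-d\|f\|h_j^2$.*

*Proof.* Part 1 is trivial for $j=0$. For $j\ge1$, checking one coordinate at a time gives
$$V_{j-1}(x)=\bigcup_{v\in V_j(x)}V_{j-1}(v).$$
So $x\in D_{j-1}$ if and only if $V_j(x)\subseteq D_{j-1}$. Since $A_j\subseteq D_{j-1}$, both claims follow.

For part 2, if $x_i^*\in\{0,1\}$ then $v_i=x_i^*$, and otherwise $\partial_if(x^*)=0$. Thus $\langle\nabla f(x^*),v-x^*\rangle=0$, and Taylor's theorem applies with $|v-x^*|^2\le dh_j^2$.

For part 3, write $x$ as a convex combination of $V_j(x)$ and average the Taylor expansions at $x$. The linear terms cancel. $\square$

### B.2 One Test

Suppose a test plays $b$ in round $t$ and $x$ in round $t+1$. Then
$$y_{t+1}-y_t=\Delta_t(b)-\Delta_t(x)-(1-\rho)f_t(x)+\big[\sqrt\epsilon\,g_{t+1}(x)+z_{t+1}-z_t\big].\tag{3}$$
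Let $\xi(x)$ be the average of the bracket over the $m_j$ pairs for $x$.

Let $\mathcal F_t$ be generated by $g_1,\dots,g_t$ and $z_1,\dots,z_{t-1}$. The first round of a test is a stopping time for this filtration. At that time, the whole schedule of the test is determined, including whether it will finish within its epoch. Conditionally on this information, for a test that finishes, each $\xi(x)$ is centered Gaussian with variance at most $2s^2/m_j\le2h_j^4$.

A level-$j$ epoch $I$ contains at most one test of level $j$. Let $Z_I=\max_{x\in S}|\xi(x)|$ if this test finishes, and $Z_I=0$ otherwise. Define
$$L_I=2d\max_{t\in I}\|f_t\|,\qquad U_I=Z_I+\Gamma_I+L_Ih_j^2 .$$
We classify epochs by induction on the level. An epoch is:

- *admissible* if its level is $0$ or its parent is sound;
- *sound* if it is admissible, its test finishes and $U_I\le\theta_j/16$;
- *broken* if it is admissible, its test finishes and $U_I>\theta_j/16$.

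**Lemma 13.** *Let $D_j$ be the region produced in a level-$j$ epoch $I$.*

1. *If $I$ is sound, then for all $t\in I$, $x_t^*\in D_j$ and $\Delta_t\le3\theta_j$ on $D_j$.*
2. *If $I$ is broken, then for all $t\in I$, $\Delta_t\le43U_I$ on $D_j$.*

*Proof.* We use induction on $j$. Let $t_0$ be the first round of $I$, and write $\Delta=\Delta_{t_0}$, $\theta=\theta_j$ and $U=U_I$.

If $j\ge1$, the parent is sound, so $\Delta\le24\theta$ on $S$. If $j=0$, then $\Delta\le L_I\le U$ everywhere. In both cases $x_t^*\in D_{j-1}$ for all $t\in I$. Since $1-\rho\le\epsilon\le h_j^2$, equation (3) gives, for $x\in S$,
$$|\hat\mu(x)-\Delta(b)+\Delta(x)|\le2\eta(24\theta+U)+2\Gamma_I+L_Ih_j^2+Z_I\le\theta/4+3U.\tag{4}$$

Let $t\in I$ and $v\in V_j(x_t^*)$. By Lemma 12, $v\in S$ and $\Delta_t(v)\le L_Ih_j^2$. Hence $(1-\eta)\Delta(v)\le L_Ih_j^2+\Gamma_I$, so $\Delta(v)\le2U$.

Every $x\in A_j$ has $\hat\mu(x)\ge\hat\mu(v)-\theta$. By (4), it satisfies $\Delta(x)\le3\theta/2+8U$. Part 3 of Lemma 12 extends this to $\Delta\le3\theta/2+9U$ on $D_j$. The definition of $\Gamma_I$ then gives
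$$\Delta_t\le2\theta+11U\quad\text{on }D_j,\text{ for all }t\in I.$$
This is at most $3\theta$ if $I$ is sound, and at most $43U$ if $I$ is broken.

Finally, (4) gives $\max_S\hat\mu-\hat\mu(v)\le\theta/2+8U$. If $I$ is sound, this is at most $\theta$, so $v\in A_j$. Thus $V_j(x_t^*)\subseteq A_j$, which means $x_t^*\in D_j$. $\square$

For a level-$j$ epoch $I$ starting at $t_0$, put $N_I=G_0$ if $j=0$, and otherwise
$$N_I=\{x\in G_j:\Delta_{t_0}(x)\le24\theta_j\}.$$
By Lemma 13, any test started in an admissible epoch has $S\subseteq N_I$. Since $t_0$ is deterministic, Lemma 3 gives
$$\mathbb E|N_I|\le C\lambda_j^{d/2}.\tag{5}$$

### B.3 Proof of Theorem 5

Let $j(t)$ be the level being tested in round $t$, with $j(t)=J+1$ if no test is running. Then $x_t\in D_{j(t)-1}$. The epochs that contain $t$ and have level below $j(t)$ have all finished their tests. Either they are all sound, or exactly one is broken. We bound three kinds of rounds.

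**Rounds below a broken epoch.** Fix $t$, and let $I_j$ be the level-$j$ epoch containing it. Suppose $j<j(t)$ and $I_j$ is broken. Then $x_t\in D_j$ by Lemma 12, and Lemma 13 gives
$$\Delta_t(x_t)\le43U_{I_j}\le129\sum_{Y}Y\,\mathbb 1\{Y>\theta_j/48\},$$
where $Y$ ranges over $Z_{I_j}$, $\Gamma_{I_j}$ and $L_{I_j}h_j^2$. The second inequality holds because the largest of these is at least $U_{I_j}/3$.

If a nonnegative variable $Y$ satisfies $\mathbb P(Y>uh_j^2)\le Ce^{-cu^2}$ for all $u\ge0$, then
$$\mathbb E\big[Y\mathbb 1\{Y>\theta_j/48\}\big]\le Ch_j^2e^{-c\lambda_j^2}.\tag{6}$$
We treat the three terms in turn.

- For $L_{I_j}h_j^2$, Lemma 11 shows that (6) applies.
- For $Z_{I_j}$, replace the event that $I_j$ is broken by the larger event that its test finishes and $S\subseteq N_{I_j}$. This event and $N_{I_j}$ are determined when the test starts. Apply (6) conditionally to each $|\xi(x)|$, sum over $S$ and use (5). The result is at most $C\lambda_j^{d/2}h_j^2e^{-c\lambda_j^2}$.
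- For $\Gamma_{I_j}$ with $h_j^4>h^2$, Lemma 4 and (2) show that (6) applies. All remaining levels have $n_j=n_J$, so they share the variable $\Gamma_{I_J}$. At most one of them is broken. Together they therefore contribute at most $\mathbb E\Gamma_{I_J}\le Ch^2$, by Lemma 4.

Since $h_j^2=4^{\lambda_j-1}h^2$, the expected regret of this kind in round $t$ is at most
$$Ch^2\Big(1+\sum_{\lambda\ge1}4^\lambda\lambda^{d/2}e^{-c\lambda^2}\Big)\le Ch^2 .$$

**Other rounds without a test.** Here $I_J$ is sound, so $\Delta_t(x_t)\le3\theta_J=3h^2$.

**Other rounds with a test.** These rounds belong to tests in admissible epochs. Such a test at level $j$ lasts at most $2m_j|N_I|$ rounds. Each round has regret at most $24\theta_j$ if $j\ge1$, and at most $L_I$ if $j=0$. There are at most $1+T/n_j$ epochs of level $j$. By (2) and (5), the total expected regret of these rounds is at most
$$C\sum_{j=0}^J\lambda_j^{1+d/2}\Big(h_j^2+\frac{s^2}{h_j^2}\Big)\Big(1+\frac{T\epsilon}{\max\{h_j^4,h^2\}}\Big).$$
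To evaluate this, use the geometric sums
$$\sum_jh_j^2\le C,\qquad\sum_j\frac{h_j^2}{\max\{h_j^4,h^2\}}\le\frac Ch,\qquad\sum_j\frac{\lambda_j^{1+d/2}}{h_j^2}\le\frac C{h^2}.$$

Combining the three kinds of rounds, and using $\lambda_j\le C\ell$ with the first two sums, we obtain
$$R_T\le C\Big(Th^2+\frac{s^2}{h^2}+\frac{Ts^2\epsilon}{h^4}+\Big(1+\frac{T\epsilon}h\Big)\ell^{\,1+d/2}\Big).$$
By the choice of $h$, the first three terms total at most $C(1+s\sqrt T+T(s^2\epsilon)^{1/3})$. Also $\epsilon/h\le\epsilon^{2/3}$. The theorem follows from
$$s\sqrt T\le\sigma\sqrt T+1+T\epsilon,\qquad(s^2\epsilon)^{1/3}\le(\sigma^2\epsilon)^{1/3}+\epsilon^{2/3}.\qquad\square$$

## C Theoretical Results for Arbitrary Algorithms

### C.1 Proof of Lemma 6

Choose $\phi,\psi\in\mathcal H$ close in $C^2(D)$ to the first coordinate function and to the constant $1$, respectively. We can arrange that $1/2\le\psi\le2$ and that $\chi=\phi/\psi$ satisfies
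$$|\chi|\le2,\qquad|\nabla\chi|\le2,\qquad\partial_1\chi\ge1/2 .$$
Apply Lemma 10 independently to each $g_t$, writing $g_t=g_t'+a(\zeta_t\phi+\zeta_t'\psi)$. Then
$$f_t=f_t'+a(\alpha_t\phi+\beta_t\psi).$$
Here $\alpha_1=\zeta_1$ and $\alpha_t=\rho\alpha_{t-1}+\sqrt\epsilon\,\zeta_t$. The sequences $\beta_t$ and $f_t'$ are built in the same way from $\zeta_t'$ and $g_t'$. Write $z_t=\sigma\zeta_t''$, and let $\omega=(\zeta_t,\zeta'_t,\zeta''_t)_{t\le\tau}$, which is a standard Gaussian vector.

Let $\mathcal G$ be generated by all the $g_t'$, the algorithm's randomness and $y_1,\dots,y_{\tau-1}$. Given the first two, each observation is an affine function of $\omega$ that is selected using earlier observations. By induction on $t$, the law of $\omega$ given $\mathcal G$ is the Gaussian law we would obtain if the realized points had been fixed in advance.

For fixed points, the conditional covariance of $\omega$ is the orthogonal projection onto the directions that change no observation. So if a shift $u$ of $\omega$ changes no observation and changes $\partial_1f_\tau(x_\tau)$ by $\kappa$, the conditional variance of this slope is at least $\kappa^2/|u|^2$. We now construct such a shift.

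If $t_0=1$, let $w_t=\rho^{t-1}$. If $t_0>1$, let $w_t=0$ for $t<t_0$ and
$$w_t=\rho^{t-t_0}\,\frac{t-t_0+1}{n}\qquad(t_0\le t\le\tau).$$
In both cases $0\le w_t\le1$ and $w_\tau\ge1/4$. Adding a sequence $b_t$ to $\alpha_t$ or to $\beta_t$ corresponds to a shift of $\omega$ with squared length
$$\mathcal E(b)=b_1^2+\sum_{t=2}^\tau\frac{(b_t-\rho b_{t-1})^2}{\epsilon},$$
where $0/0=0$. Direct calculation gives $\mathcal E(w)\le B$.

Put $\tilde x_t=x_\tau$ if $\sigma^2\ge\epsilon$, and $\tilde x_t=x_t$ otherwise. Add $w_t$ to $\alpha_t$, and subtract $b_t=w_t\chi(\tilde x_t)$ from $\beta_t$. This changes $f_t(x)$ by
$$a\,w_t\,\psi(x)\big(\chi(x)-\chi(\tilde x_t)\big).$$
Since $\tilde x_\tau=x_\tau$, the slope $\partial_1f_\tau(x_\tau)$ changes by $aw_\tau\psi(x_\tau)\partial_1\chi(x_\tau)\ge a/16$.

*Case $\sigma^2\ge\epsilon$.* Here $\sigma>0$ and $\mathcal E(b)\le4B$. The value $f_t(x_t)$ is unchanged for $t<t_0$, and changes by at most $4a|x_t-x_\tau|$ for $t\ge t_0$. Cancel these changes by shifting the $\zeta_t''$. This adds at most $16a^2Q/\sigma^2$ to the squared length.

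*Case $\sigma^2<\epsilon$.* No value $f_t(x_t)$ changes. We have
$$b_t-\rho b_{t-1}=(w_t-\rho w_{t-1})\chi(x_t)+\rho w_{t-1}\big(\chi(x_t)-\chi(x_{t-1})\big).$$
Also $\sum_{t=t_0+1}^\tau|x_t-x_{t-1}|^2\le4Q$. Hence $\mathcal E(b)\le8B+32Q/\epsilon$.

Since $\max\{\sigma^2,\epsilon\}\ge s^2/2$, both cases give $|u|^2\le C(B+Q/s^2)$. $\square$

### C.2 Proof of Theorem 7

Proposition 2 gives $R_T\ge M$, which settles the case $s=0$. It also proves the theorem when $\epsilon$ exceeds any fixed constant $\epsilon_0>0$. We may therefore assume that $s>0$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is chosen below. Set
$$n=\min\big\{T,\lfloor(s/\epsilon)^{2/3}\rfloor\big\},\qquad\delta=s/\sqrt n,$$
with $n=T$ if $\epsilon=0$. Then $n\ge1$, $n\epsilon\le\delta$ and $n\epsilon\le(2\epsilon_0)^{1/3}$.

Split the rounds into $\lfloor T/n\rfloor$ complete blocks of length $n$, ignoring the remainder. Fix one block $I$, with first round $t_0$, and let
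$$\bar r=\frac1n\sum_{t\in I}\mathbb E[\Delta_t(x_t)].$$
We will show that $\bar r\ge c\delta$.

The quantity $B$ of Lemma 6 satisfies $B\le3/\delta$. For the first block, this follows from $\delta\le\sqrt2$. For a later block we have $n<T$, so $n\ge(s/\epsilon)^{2/3}/2$, which gives $n\epsilon\ge\delta/3$.

**A curved peak occurs with constant probability.** Let $P(x)=-|x-x_c|^2$, where $x_c$ is the center of $D$. Suppose $\|f-P\|\le1/4$. Then $\nabla f$ points inward on every face, so the maximizer is interior. The eigenvalues of $\nabla^2f$ lie in $[-9/4,-7/4]$. It follows that, for all $x,x'\in D$,
$$|\nabla f(x)|^2\le6\big(\max_Df-f(x)\big),\qquad|x-x'|\le|\nabla f(x)-\nabla f(x')|.\tag{7}$$

Let $2p_0=\mathbb P(\|g-P\|<1/8)>0$, and let $Y=\max_{t\in I}\|f_t-f_{t_0}\|$. By Lemma 11 and Markov's inequality, there is a constant $C_1$ such that $\mathbb P(Y>C_1\sqrt{n\epsilon})\le p_0$ whenever $n\epsilon\le1/400$. Choose $\epsilon_0$ small enough that $n\epsilon\le1/400$ and $C_1\sqrt{n\epsilon}\le1/8$. Then, with probability at least $p_0$, we have $Y\le C_1\sqrt{n\epsilon}$ and every $f_t$ with $t\in I$ satisfies (7).

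**Small regret forces close points and a small slope.** There is a deterministic $\tau\in I$ with $\tau-t_0+1\ge n/2$ and $\mathbb E[\Delta_\tau(x_\tau)]\le2\bar r$. By Markov's inequality, with probability at least $p_0/2$, the event above holds together with
$$\sum_{t\in I}\Delta_t(x_t)\le\frac{4n\bar r}{p_0},\qquad\Delta_\tau(x_\tau)\le\frac{8\bar r}{p_0}.$$
On this event, (7) gives
$$|x_t-x_\tau|\le|\nabla f_\tau(x_t)|+|\nabla f_\tau(x_\tau)|\le\sqrt{6\Delta_t(x_t)}+2Y+\sqrt{6\Delta_\tau(x_\tau)} .$$
Square, sum over $t$ and use $n\epsilon\le\delta$. For a constant $C_2$, we obtain
$$\mathbb P\Big(Q\le C_2n(\bar r+\delta)\ \text{ and }\ |\partial_1f_\tau(x_\tau)|^2\le C_2\bar r\Big)\ge p_0/2.\tag{8}$$

**Close points leave the slope uncertain.** A Gaussian variable with variance $v$ and any mean lies in $[-u,u]$ with probability at most $u/\sqrt v$. Condition on the $\sigma$-field $\mathcal G$ of Lemma 6, which determines $Q$. Since $n/s^2=1/\delta^2$, the probability in (8) is at most
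$$C\sqrt{\bar r\Big(B+\frac{n(\bar r+\delta)}{s^2}\Big)}\le C\sqrt{\frac{\bar r}\delta\Big(4+\frac{\bar r}\delta\Big)} .$$
Comparing this with (8) gives $\bar r\ge c\delta$.

The complete blocks cover at least $T/2$ rounds. Therefore
$$R_T\ge\frac{cTs}{\sqrt n}\ge c\max\big\{s\sqrt T,\ T(s^2\epsilon)^{1/3}\big\}.$$
Together with $s^2=\sigma^2+\epsilon$ and $R_T\ge M$, this proves the theorem. $\square$

## D Limits of the Information Gain Approach

Let $\tilde\gamma_T$ be the largest mutual information between $(f_t(x_t))_{t\le T}$ and $(y_t)_{t\le T}$ over fixed sequences of points. Suppose $0<\sigma\le1$, and always play one point $x$ with $k(x,x)=1$. The variance $p_t$ of $f_t(x)$ given the earlier observations satisfies
$$p_1=1,\qquad p_{t+1}=\epsilon+(1-\epsilon)\frac{p_t\sigma^2}{p_t+\sigma^2}.$$
The right side is increasing in $p_t$. At $p=\sigma\sqrt\epsilon/2$, it is at least $p+\epsilon-\epsilon p-p^2/\sigma^2\ge p$. Hence $p_t\ge\sigma\sqrt\epsilon/2$ for all $t$, and
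$$\tilde\gamma_T\ge\frac12\sum_{t=1}^T\log\Big(1+\frac{p_t}{\sigma^2}\Big)\ge\frac T2\log\Big(1+\frac{\sqrt\epsilon}{2\sigma}\Big).$$
Thus $\sqrt{T\tilde\gamma_T}=\Omega(T\epsilon^{1/4})$. This limits regret bounds of that form. It is not a lower bound on the regret of GP-UCB itself.
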